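# ON STOPPING A MARKOV CHAIN IN A GIVEN DISTRIBUTION WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

A finite ergodic Markov chain, with known transitions and initial law, is to be stopped exactly in its stationary law $m$ without auxiliary random numbers. We show that for a lazy chain this costs only a universal constant factor over the optimal randomized mixing time. If the rule must also be memoryless, it can be done in the separation time multiplied by $C\log\log(8/\min m)$. When $\max m$ is below a universal constant, the factor improves to $C\log^*(1/\min m)$. Both orders are attained, the second by lazy simple random walks on graphs.

## 1. Introduction

Letac [5] considered independent variables $X_t$ of law $m$ and looked for a stopping time $T$ of their own filtration such that $X_T$ has law $f\,dm$. He judged $T$ by two criteria, its mean and its simplicity. When $m$ has no atoms, the past can serve as a supply of random numbers, and he reached the optimal mean $\|f\|_\infty$. His simplest rules, the class $S_1(f)$, use no past at all: they stop when $X_t$ falls in a set $A_t$ fixed in advance.

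We take up the same two classes when the source is a Markov chain. Let $(X_t)_{t\ge0}$ be irreducible and aperiodic on a finite set $I$ with at least two points, with matrix $P$ and stationary law $m$. It is *lazy* if $P(x,x)\ge\frac12$ for all $x$. Put $m_*=\min m(x)$ and $m^*=\max m(x)$. Densities, integrals and norms refer to $m$. The letters $C,c$ denote positive universal constants, and $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to $1$ or below.

Suppose $X_0$ has density $h$, and let $f$ be a probability density.

- $S(h,f)$ is the set of a.s. finite stopping times $T$ of the natural filtration such that $X_T$ has density $f$.
- $S_1(h,f)$ consists of those of the form $T=\inf\{t;\ X_t\in A_t\}$, with nonrandom sets $A_t$.
- $H(h,f)$ is the least mean of a *randomized* stopping time such that $X_T$ has density $f$.

Define three exact mixing times,
$$H=\sup_h H(h,1)\ \le\ H_0=\sup_h\inf_{T\in S(h,1)}E(T)\ \le\ H_1=\sup_h\inf_{T\in S_1(h,1)}E(T).$$
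Let $t_{\rm sep}$ be the least $t$ such that $P^t(x,y)\ge m(y)/2$ for all $x,y$.

The parameter $H$ is due to Aldous [1] and to Lovász and Winkler [6, 8]. Always $H\le 2t_{\rm sep}$, and for lazy reversible chains both are equivalent to the usual mixing time; see Peres and Sousi [9]. The optimal rules of that theory, such as the filling rule [3], toss coins.

Less is known without coins. Lovász and Winkler [7] give a deterministic rule which works even for an unknown chain, with mean polynomial in the maximal hitting time. That time can be exponentially larger than $H$. Cox and Obłój [4] show that the simple random walk on $\mathbb Z$ can be stopped without coins in any law, but that forbidding coins strictly reduces the class of uniformly integrable embeddings. Zhang [11] proves existence for recurrent walks on groups. We know of no earlier bound on $H_0$ or $H_1$ at the scale of the mixing time.

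Theorem 1 shows that $H_0\le Ct_{\rm sep}$, and that
$$H\le H_0\le CH\quad\text{for every lazy chain, reversible or not.}$$
Theorem 2 reaches any $f$ in mean time $H(1,f)$ plus an additive term of the same order. Memorylessness, in contrast, has an unbounded price. Theorems 3 and 4 give
$$H_1\le Ct_{\rm sep}\log\log(8/m_*),\qquad H_1\le Ct_{\rm sep}\log^*(1/m_*)\quad\text{if } m^*\le\varepsilon,$$
where $\varepsilon>0$ is universal. Theorem 5 shows that neither order can be improved. All our rules depend on $P$, $h$ and $f$, and we count only steps of the chain.

We use two results of Lovász and Winkler.

**(A)** A randomized stopping time from $h$ to $f$ has mean $H(h,f)$ if, for some state $y$, it never exceeds the hitting time of $y$ ([6]; see [9, Theorem 3.2]).

**(B)** The reversed chain $P^*$ has the same $H$ as $P$ ([8]).

## 2. An element of $S(h,f)$

In this section and the next, $\theta=H$ if the chain is lazy and $\theta=t_{\rm sep}$ otherwise. Note that $H\ge\frac12$, since $m_*\le\frac12$.

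**THEOREM 1.** *For all $h,f$ there exists $T$ in $S(h,f)$ with $E(T)\le C\theta\|f\|_\infty$. In particular $H_0\le C\theta$.*

The proof combines the all-or-nothing acceptance of [5, Section 5] with von Neumann's use of an earlier observation as a coin [10].

PROOF. A *trial* is a stopping time $U$ of the natural filtration with $\max_xE_x(U)\le C\theta$, together with an event $G$ determined at time $U$. Put
$$k(x,y)=P_x(G,\ X_U=y)/m(y).$$
Repeat the trial on consecutive stretches of the trajectory. Stop at the end of the $n$th trial if $G$ occurs in it and the chain is in a set $A_n$, chosen as follows.

Let $\alpha_n$ be the probability of not having stopped after $n$ trials. Let $g_n$ be $f$ minus the density of the mass already stopped, so that $\int g_n=\alpha_n$. Put
$$u_n(y)=\sum_xP(\text{trial } n \text{ takes place and starts at } x)\,k(x,y),\qquad A_n=\{u_n\le g_{n-1}\}.$$
Then $g_n=g_{n-1}-u_n\mathbf 1_{A_n}\ge0$. Write $M_n=\|g_n\|_\infty\ge\alpha_n$. If $a\le k\le a'$, then
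$$M_n\le\max(M_{n-1}-a\alpha_{n-1},\ a'\alpha_{n-1}).\tag{2.1}$$
It suffices to find a trial with $\sum\alpha_n\le CM_0$. Indeed $g_n$ then tends to $0$, so $T\in S(h,f)$, and $E(T)\le C\theta\sum\alpha_n$.

Let $\eta=10^{-4}$, and let $Q$ be a Markov matrix with
$$mQ=m,\qquad q(x,y):=Q(x,y)/m(y)\ge1-\eta.\tag{2.2}$$
For each $y$ we have $\int q(\cdot,y)=1$, hence $\int(q(\cdot,y)-1)^+\le\eta$. Our trials consist of two $Q$-steps $x\to w\to y$. In (a) and (b) we take $Q=P^{14t_{\rm sep}}$ and prove the bound $Ct_{\rm sep}\|f\|_\infty$ for every chain.

(a) *Suppose $m^*\le0.9$.* There is a set $B$ with $0.1\le m(B)\le0.5$. Take $G=\{w\in B,\ q(w,y)\le1.01\}$. Since $m\{w;\ q(w,y)>1.01\}\le0.01$,
$$0.089\le(1-\eta)^2(0.09)\le k\le1.01(0.5+\eta)\le0.51.\tag{2.3}$$
By (2.1), $M_n\le M_{n-1}-0.08\,\alpha_{n-1}$, which is enough.

(b) *Suppose $m(b)=1-\delta$ with $0<\delta<0.1$.* Take $G=\{w=b\}$. Then $k(x,y)=Q(x,b)q(b,y)$ lies in $[0.8,1.01]$. If $b\in A_n$, then $\alpha_n\le\alpha_{n-1}/2$. If $b\notin A_n$, then, because $Q(x,b)\le1-(1-\eta)\delta$,
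$$\delta M_{n-1}\ge\alpha_{n-1}-m(b)g_{n-1}(b)\ge\alpha_{n-1}\big[1-(1-(1-\eta)\delta)^2\big]\ge1.8\,\delta\,\alpha_{n-1}.$$
Now (2.1) gives $M_n\le M_{n-1}-\alpha_{n-1}/2$. In both cases $M_n+\alpha_n$ has decreased by at least $\alpha_{n-1}/2$, so $\sum\alpha_n\le4M_0$.

(c) *Suppose the chain is lazy and $m(b)>0.9$.* Put $t=\lceil10H\rceil$. Markov's inequality for an optimal randomized rule shows that $b$ is visited by time $t$ with probability at least $0.8$, from any start. Stationarity gives $P^j(b,b)\ge8/9$ for all $j$. Hence $P^t(x,b)\ge0.71$, and by (B) the same holds for $P^*$. Therefore
$$P^{2t}(x,y)\ge P^t(x,b)\,(P^*)^t(y,b)\,m(y)/m(b)\ge m(y)/2 .$$
So $t_{\rm sep}\le CH$, and (b) applies.

(d) *Suppose the chain is lazy and $m^*\le0.9$.* Put $L=\lceil2H/\eta\rceil$ and $K=L^{-1}\sum_{0\le t<L}P^t$. Compare the visits to a set $A$ during the first $L$ instants with those during the $L$ instants starting at an optimal stopping time. This gives $LK(x,A)\le H+Lm(A)$. Thus $K(x,\cdot)$ is within $\eta/2$ of $m$ in total variation, and by (B) so is $K^*(y,\cdot)$. As in [2], write
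$$\frac{K^2(x,y)}{m(y)}=\sum_wm(w)\,\frac{K(x,w)}{m(w)}\,\frac{K^*(y,w)}{m(w)}\ \ge\ 1-\eta,$$
using $ss'\ge1-(1-s)^+-(1-s')^+$ for $s,s'\ge0$. So $Q=K^2$ satisfies (2.2).

Two $Q$-steps can be read from the trajectory once we have a variable $\xi$ uniform on $\{0,\dots,L-1\}^4$. We manufacture an approximation to $\xi$ from holding times.

Let $\rho(x)=1/(1-P(x,x))\ge2$. An optimal rule from $x$ to $m$ leaves $x$ with probability at least $0.1$ and at most $H/\rho(x)$. Hence $\rho(x)\le10H\le L$. Let $Y_0,Y_1,\dots$ be the jump chain. Let $J$ be the first $j$ with $\rho(Y_0)\cdots\rho(Y_{j-1})\ge10L^4$, and let $V$ be the time of the $J$th jump. The product at $J$ is at most $L^6$, and $\rho\le L\log\rho/\log L$ on $[2,L]$. Therefore
$$E_x(V)=E_x\sum_{j<J}\rho(Y_j)\le6L .$$

Given $Y_0,\dots,Y_J$, the holding times are independent geometric variables, and each atom of their joint law has mass at most $1/(10L^4)$. Lay these atoms end to end on $[0,1)$, cut $[0,1)$ into $L^4$ equal cells, and assign each atom to the cell containing its left end. This defines $\xi$ at time $V$. Given $X_V$, each value of $\xi$ has probability between $0.9L^{-4}$ and $1.1L^{-4}$.

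From time $V$, perform the trial of (a) with this $\xi$. The whole trial has mean length at most $10L$. By (2.3) and the strong Markov property, $0.08\le k\le0.57$. We conclude as in (a). ∎

REMARK 2.1. The inequality $H_0\le CH$ fails without laziness. If a two-state chain changes state with probability $1-\delta\ge\frac12$, then $H\le1$. But the alternating path has probability greater than $\frac12$ for $t<1/(2\delta)$, and cannot be stopped during that time. So $H_0\ge c/\delta$.

## 3. A nearly minimal stopping time

The following is a counterpart of [5, Theorem 2] for Markov sources. For $h=1$ it is optimal up to the additive term.

**THEOREM 2.** *For all $h,f$ there exists $T$ in $S(h,f)$ with $E(T)\le H(1,f)+C\theta$.*

PROOF. By Theorem 1 and the strong Markov property we may suppose $h=1$ and $f\ne1$. At each time $t\ge0$, let $u_t$ be the density of $X_t$ on the event that we have not yet stopped, and let $g_t$ be the part of $f$ still missing. Stop on $A_t=\{u_t\le g_t\}$. Stationarity gives $u_t\le1$.

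Let $n\ge1$ be the first $t$ with $\|g_t\|_\infty\le1$. It is finite. Otherwise some $y$ has $g_t(y)>1$ for all $t$ and belongs to every $A_t$, which forces $\int g_t=\int u_t\to0$, a contradiction.

Let $T'$ be this rule truncated at $n$. Then $X_{T'}$ has density $f'=f-g_n+u_n$. A point $y$ with $g_{n-1}(y)>1$ lies in $A_0,\dots,A_{n-1}$, so by (A)
$$E(T')=H(1,f')\le H(1,f)+H(f,f').$$
Put $\alpha=\int g_n$. If $\alpha=0$ we are done. Otherwise, to go from $f$ to $f'$ with randomization, continue with probability $g_n/f$ and apply Theorem 1 from $g_n/\alpha$ to $u_n/\alpha$. This shows $H(f,f')\le C\theta\|u_n\|_\infty\le C\theta$.

Finally, on the trajectories which survive to time $n$, apply Theorem 1 from $u_n/\alpha$ to $g_n/\alpha$. This adds at most $C\theta\|g_n\|_\infty\le C\theta$ to the mean, and yields an element of $S(1,f)$. ∎

## 4. An element of $S_1(h,f)$

A memoryless rule must accept all the mass present at a point, or none of it. Fix $0<\eta\le0.01$ and observe the chain at the multiples of $k=t_{\rm sep}\lceil\log_2(1/\eta)\rceil$. From now on $Q$ denotes the action of $P^k$ on densities. We have
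$$Qv=(1-\eta)\int v+\eta Rv,\tag{4.1}$$
where $R$ is a positive operator which preserves integrals and constants.

DEFINITION. A *position* is a pair $(v,g)$ of nonnegative functions with the same integral $\alpha$. Here $v$ is the surviving density and $g$ the missing one. A *round* computes $u=Qv$, chooses $A\subset\{u\le g\}$, and passes to $(u\mathbf 1_{I\setminus A},\ g-u\mathbf 1_A)$. Its *cost* is $\alpha$. It is *idle* if $A=\emptyset$ and *greedy* if $A=\{u\le g\}$.

None of $\alpha$, $\|v\|_\infty$, $\|g\|_\infty$ increases in a round. After $j$ idle rounds the surviving density is at most $\alpha+\eta^j\|v\|_\infty$. An infinite sequence of rounds from $(h,f)$ with finite total cost defines $T$ in $S_1(h,f)$, and $E(T)$ is $k$ times that cost. We write $u_n$ for the function $u$ of round $n$, and $g_n,\alpha_n$ for the values after it.

The difficulty, as with the resisting functions of [5], is that $\{u\le g\}$ may be tiny when $g$ is nearly constant.

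**LEMMA 1.** *Suppose $\alpha>0$ and $g\le(1+\kappa)\alpha$. After at most one idle round (none if $g$ is constant), a greedy round has the following property. If $A$ is its set, $p=m(A)$, and $u'$ is the function $u$ of the next round, then*
$$m\{x\notin A;\ u'(x)>g(x)\}\le1.05(\kappa+\eta).$$
*If the next round is also greedy, the remaining mass is at most $\alpha(1-p+\eta)\big(p+\eta+1.05(\kappa+\eta)\big)$.*

PROOF. Put $d_j=\|Q^jv-g\|_1$. If $d_2\le d_1$, as happens for constant $g$, take $j=1$. Otherwise take $j=2$; then (4.1) gives $d_3\le d_2+\eta(d_1+d_2)$. In both cases $d_{j+1}\le(1+2\eta)d_j$.

Play $j-1$ idle rounds and then a greedy one, so that $u=Q^jv\ge(1-\eta)\alpha$. Since $\int u=\int g$, we have $p>0$ and
$$d_j/2=\int_A(g-u)\le(\kappa+\eta)\alpha p .$$
Also $u'=Qu-Q(u\mathbf 1_A)\le Qu-(1-\eta)^2\alpha p$. Apply Markov's inequality to $(Qu-g)^+$, whose integral is $d_{j+1}/2$. It bounds the measure in question by $(1+2\eta)(\kappa+\eta)/(1-\eta)^2\le1.05(\kappa+\eta)$.

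The last assertion follows because a round with set $A'$ multiplies the mass by at most $1-m(A')+\eta$. ∎

**LEMMA 2.** *Every position $(v,g)$ can be continued with total cost at most $24(\|v\|_\infty+\|g\|_\infty)$.*

PROOF. Use the following three operations.

- If $\|v\|_\infty>2\alpha$, play an idle round. By (4.1), $\|v\|_\infty$ falls by at least $0.99\alpha$.
- If $\|v\|_\infty\le2\alpha$ and $\|g\|_\infty>1.1\alpha$, play a greedy round. Here $0.99\alpha\le u\le1.01\alpha$, so as in (2.1), $\|g\|_\infty$ falls by at least $0.09\alpha$.
- Otherwise apply Lemma 1 with $\kappa=0.1$. At most three rounds reduce $\alpha$ by at least half.

Each operation costs at most $12$ times the decrease of $\|v\|_\infty+\|g\|_\infty+\alpha$. ∎

**THEOREM 3.** (i) *For all $h,f$ there exists $T$ in $S_1(h,f)$ with $E(T)\le Ct_{\rm sep}(\|f\|_\infty+\log\|h\|_\infty)$.*

(ii) $H_1\le Ct_{\rm sep}\log\log(8/m_*)$.

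PROOF. (i) Take $\eta=0.01$. After $\lceil\log\|h\|_\infty\rceil$ idle rounds, $\|v\|_\infty\le2$. Apply Lemma 2.

(ii) Put $\ell=\log(8/m_*)$, $\eta=\min(0.01,\ell^{-4})$ and $\lambda=\eta^{1/4}$. Then $k\le Ct_{\rm sep}\log\ell$, and we need a total cost of at most $C$.

It suffices to reach $\alpha\le7\lambda$ at cost at most $3$. Indeed, $\lceil\ell\rceil$ idle rounds then cost at most $14$. They give $\|v\|_\infty\le2$, because $\|h\|_\infty\le1/m_*$, and Lemma 2 finishes.

Play greedy rounds from $(h,1)$, and let $A$ be the first set. If $m(A)\le\lambda$, Lemma 1 with $\kappa=0$ gives $\alpha_2\le7\lambda$.

Suppose $m(A)>\lambda$. We have $g_1\le\eta$ on $A$ and $g_1=1$ elsewhere. For $n\ge1$ put $\gamma_n=1-(1-\eta)(\alpha_1+\dots+\alpha_{n-1})$. By (4.1),
$$u_2+\dots+u_n=1-\gamma_n+e_n,\qquad e_n\ge0,\qquad\int e_n=\eta(\alpha_1+\dots+\alpha_{n-1}).$$
Assume $\gamma_n\ge\lambda^2$. Then the first $n$ rounds cost at most $3$, and $m(e_n>\lambda^2)\le2\lambda^2$. A point outside $A$ with $e_n\le\lambda^2$ has $u_2+\dots+u_n\le1$. It is therefore accepted in all the rounds $2,\dots,n$, and $g_n\le\gamma_n$ there. Hence
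$$\alpha_n\le(1-\lambda)\gamma_n+3\lambda^2 .$$
If $\gamma_n\ge\lambda^2$ for all $n$, the total cost is at most $3$. Otherwise, for the last such $n$,
$$\lambda^2>\gamma_{n+1}\ge\gamma_n-\alpha_n\ge\lambda\gamma_n-3\lambda^2 .$$
Thus $\gamma_n<4\lambda$ and $\alpha_n\le7\lambda$. ∎

REMARK 4.1. Lemmas 1 and 2 do not use the finiteness of $I$. For independent variables the idle rounds can be deleted, and what remains is the algorithm of [5, Section 5]. Its mean is therefore finite for bounded $f$, a point raised in [5, Remark 5.5].

## 5. The case of small atoms

When the atoms of $m$ are small, we can keep $g$ away from the constants. Put
$$\omega(g)=\inf_{s>0}\int\min(|g/s-1|,1).$$
The next lemma is proved after the theorem.

**LEMMA 3.** *There is a universal $\varepsilon\in(0,0.01]$ with the following property. Let $\eta=\varepsilon$ and $m^*\le\varepsilon$, and let a position with $\alpha>0$ satisfy*
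$$\int(g-5\alpha)^+\le\varepsilon\alpha,\qquad\int|g-\alpha|\ge\alpha/200 .$$
*Then at most $1/\varepsilon$ rounds, each with $m(A)\le\frac12$, lead to a position $(v',g')$ with $\int g'\le(1-\varepsilon)\alpha$ and $\omega(g')\ge1/200$.*

**THEOREM 4.** *If $m^*\le\varepsilon$, then $H_1\le Ct_{\rm sep}\log^*(1/m_*)$.*

PROOF. Take $\eta=\varepsilon$ and start from $(h,1)$. Every round will have $m(A)\le\frac12$, so that $\alpha_n\ge\alpha_{n-1}/3$. Iterating (4.1) gives
$$u_n\le\sum_{j=0}^{n-1}\eta^j\alpha_{n-1-j}+\eta^nR^nh\le\tfrac32\alpha_{n-1}+\eta^nR^nh .$$
Since $\alpha_{n-1}\ge3^{1-n}$, the sets $B_n=\{u_n>2\alpha_{n-1}\}$ satisfy
$$m(B_n)\le2\eta^n3^{n-1}\le10^{-n}.\tag{5.1}$$

*Opening.* If $m(u_1\le1)\ge\frac14$, accept a part of this set with measure in $[\frac14,\frac13]$. Otherwise accept all of it, so that $\alpha_1\ge\frac34$. By Lemma 1 we can then accept new points in the second round, bringing the total accepted measure into $[\frac14,\frac13]$. In both cases $g\le\frac13$ on a set of measure at least $\frac14$, and $g=1$ on a set of measure at least $\frac23$. So $\omega(g)\ge1/12$.

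*The algorithm.* We maintain a number $M$ and a set $Z$ such that $g\le M$ outside $Z$. Initially $M=1$ and $Z=\emptyset$. After each later round $n$, the set $B_n$ is added to $Z$. Repeat the following for ever.

(a) If $M>5\alpha$, play one round with $A=\{g>M-\alpha/2,\ u\le2\alpha\}$, and replace $M$ by $M-\alpha/2$.

(b) If $M\le5\alpha$ and $m(Z)\le\varepsilon\alpha$, play the rounds of Lemma 3.

(c) Otherwise play $\lceil1/\alpha\rceil$ idle rounds, then reset $M=1$ and $Z=\emptyset$.

In (a) we have $g>4.5\alpha$ on $A$. So the round is allowed, $m(A)\le\frac12$, and afterwards $g\ge2\alpha$ on $A$. Since $u\ge\alpha/2$, the inequality $g\le M$ outside $Z$ is preserved.

In (b), the first hypothesis of Lemma 3 holds because $g\le1$. For the second, let $\tilde g$ be the missing density after the preceding use of (b), or after the opening. Only (a) has changed it since then. Wherever $g\ne\tilde g$, both are at least $2\alpha$, with $\alpha$ the present mass. Hence
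$$\int|g/\alpha-1|\ge\int\min(|\tilde g/\alpha-1|,1)\ge\omega(\tilde g)\ge1/200 .$$

*The cost.* All the operations (b) together cost at most $\varepsilon^{-2}$. Each operation (c) costs at most $2$. In any period without a reset, the operations (a) cost at most $2$, since $M$ stays in $(0,1]$. It remains to count the resets.

Let $r_j\ge j$ be the number of rounds played at the end of the $j$th reset. If there is a next reset, then at its beginning (5.1) gives $\varepsilon\alpha<m(Z)\le10^{-r_j}$. In particular $Z$ is not empty. Consequently
$$10^{r_j}\le1/m_*,\qquad r_{j+1}\ge1/\alpha>\varepsilon10^{r_j}.$$
For $j\ge\log_5(1/\varepsilon)$ the second inequality gives $r_{j+1}\ge2^{r_j}$. So there are at most $\log^*(1/m_*)+C$ resets. ∎

PROOF OF LEMMA 3. We first treat the limiting case of independent variables without atoms.

Let $g\ge0$ be bounded on $[0,1]$, with Lebesgue measure $|\cdot|$, and put $\alpha=\int g$. A *move* chooses $A\subset\{g>\alpha\}$ with $0<|A|\le\frac13$ and replaces $g$ by $g-\alpha\mathbf 1_A$. It multiplies $\alpha$ by $1-|A|$. For $0<\delta\le\frac13$, it is a *$\delta$-move* if $|A|=\delta\,|\{g>\alpha\}|$. A nonconstant function admits a $\delta$-move and remains nonconstant after it.

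*Claim. From any bounded nonconstant $g\ge0$, some finite nonempty sequence of moves leads to $g'$ with $\omega(g')\ge1/100$.*

Suppose not. Then every function $g'$ so reached is *concentrated*, meaning that $|\{0.9s<g'<1.1s\}|>0.9$ for some $s>0$. After one $\delta$-move and a change of scale, we may suppose that $D=\{0.9<g<1.1\}$ has measure greater than $0.9$.

Every finite sequence of moves touches a part of $D$ of measure less than $0.1$. Otherwise, cut it at the first move where this fails, and shrink that move so that the touched part has measure exactly $0.1$. Throughout, $\alpha>0.8\times0.9=0.72$. The final function is thus below $0.38$ on measure $0.1$ and above $0.9$ on measure greater than $0.8$. It is not concentrated, a contradiction.

Consider now an infinite sequence of moves which, from some point on, are $\delta$-moves for a fixed $\delta$. Let $p_j$ be the measure of the set leading from $g_j$ to $g_{j+1}$. Since $\alpha_j>0.72$, we have $\sum p_j<\infty$. So $|\{g_j>\alpha_j\}|\to0$, and
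$$\int|g_j-\alpha_j|=2\int(g_j-\alpha_j)^+\to0 .$$
Thus $g_j$ decreases a.e. to a constant $\beta\ge0.72$. We have $g=\beta$ a.e. on the untouched part of $D$, whose measure exceeds $0.8$. Hence *$\beta$ is the same for all such sequences*.

Play $\frac13$-moves up to an index $n$ with $(\alpha_n-\beta)\|g\|_\infty<\beta^2$. Continue with $\delta$-moves, and let $N(x)$ be the number of these later moves which touch $x$. Then $N\le\|g\|_\infty/\beta$, and a.e.
$$N\beta\le g_n-\beta\le N\alpha_n<(N+1)\beta .$$
So $N=\lfloor g_n/\beta\rfloor-1$, and $\int N=\sum_{j\ge n}p_j$ does not depend on $\delta$. On the other hand, $\sum_{j\ge n}-\log(1-p_j)=\log(\alpha_n/\beta)$ and $0<p_j\le\delta$. Hence
$$(1-\delta)\log(\alpha_n/\beta)\le\int N<\log(\alpha_n/\beta).$$
Letting $\delta\to0$ gives a contradiction, and the claim is proved.

Suppose now that the lemma fails for $\varepsilon=1/n$, for every $n\ge100$. Take counterexamples $(v^{(n)},g^{(n)})$, scaled so that $\alpha=1$. Represent the $n$th state space by a partition of $[0,1]$ into intervals of lengths $m(x)\le1/n$, ordered so that $g^{(n)}$ is nondecreasing. By Helly's theorem and the first hypothesis, a subsequence of $g^{(n)}$ converges in $L^1$ to a function $g$ with $0\le g\le5$ and $\int g=1$. By the second hypothesis $g$ is nonconstant.

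Let $A_1,\dots,A_r$ be the moves given by the claim, and let $g=g_0,\dots,g_r$ be the successive functions, with integrals $\alpha_j$. Choose unions $A_j^{(n)}$ of intervals of the $n$th partition with $|A_j^{(n)}\triangle A_j|\to0$. In round $j$ of the $n$th example, accept
$$A_j^{(n)}\cap\{u_j^{(n)}\le g_{j-1}^{(n)}\}.$$
Suppose $g_{j-1}^{(n)}\to g_{j-1}$ in $L^1$. By (4.1), $u_j^{(n)}\to\alpha_{j-1}$ in $L^1$. As $g_{j-1}>\alpha_{j-1}$ on $A_j$, the accepted sets converge in measure to $A_j$, and $g_j^{(n)}\to g_j$ in $L^1$. By induction this holds for all $j\le r$. For large $n$, therefore, $r\le n$, all the accepted sets have measure at most $\frac12$, and $\int g_r^{(n)}\le1-1/n$.

It remains to see that $\liminf\omega(g_r^{(n)})\ge1/100$. Choose nearly minimizing numbers $s_n$, converging along a subsequence to $s\in[0,\infty]$.

- If $0<s<\infty$, the integrals converge to a number at least $\omega(g_r)$.
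- If $s=\infty$, they converge to $1$.
- If $s=0$, their lower limit is at least $|\{g_r>0\}|=|\{g>0\}|\ge\frac15$.

So for large $n$ the $n$th example satisfies the conclusion of the lemma, a contradiction. ∎

## 6. Two examples

**THEOREM 5.** (i) *There is a sequence of lazy simple random walks on graphs, with $t_{\rm sep}\le C$ and $m^*\to0$, for which $H_1\ge c\log^*(1/m_*)$.*

(ii) *There is a sequence of chains, with $t_{\rm sep}\le3$ and $m_*\to0$, for which $H_1\ge c\log\log(8/m_*)$.*

In both sequences $H_0$ is bounded, by Theorem 1. They are indexed by an integer $r\to\infty$.

PROOF OF (i). Put $t_1=2r$, $t_{i+1}=4^{t_i}$ and $n=t_{r+2}$. For $1\le i\le r$ put
$$q_i=t_i2^{-t_i}/r\ge2^{-t_i},\qquad d_i=\lceil3q_in/2\rceil .$$
The graph has a vertex $o$ and disjoint sets $W_0,\dots,W_r$ of $n$ vertices each. The set $W_0$ is a clique. For $i\ge1$, every vertex of $W_i$ is joined to $o$, and $W_i$ is joined to $W_0$ by a $d_i$-regular bipartite graph.

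Since $\sum q_i\to0$, the degrees sum to $(1+o(1))n^2$. Hence $m^*=m(o)\sim r/n$ and, uniformly in $i\ge1$,
$$m(y)=(\tfrac32+o(1))\,q_i/n\qquad(y\in W_i).$$
From any vertex the walk is in $W_0$ after two steps with probability at least $\frac18$. So $P^3(x,w)\ge c/n$ for all $x$ and all $w\in W_0$. By reversibility,
$$P^6(x,y)/m(y)\ge\sum_{w\in W_0}P^3(x,w)P^3(y,w)/m(w)\ge c,$$
and $t_{\rm sep}\le C$.

Start at $o$, and let $T=\inf\{t;\ X_t\in A_t\}$ give the law $m$. We have $o\notin A_t$ for $t\le t_{r+1}$, since the first acceptance would stop a mass at least $2^{-t}>m(o)$ there. Next, the paths with exactly one jump put mass $t2^{-t}/(rn)$ at $y\in W_i$ at time $t$. For $1\le t<t_i$ this is at least $(2-o(1))q_i/n>m(y)$. So the walk cannot stop in $W_i$ before time $t_i$.

Put $\Sigma_i=\sum_{t_i/2\le t<t_{i+1}/2}P(T>t)$. This sum has at least $1/q_i$ terms, so
$$P(T\ge t_{i+1}/2)\le q_i\Sigma_i .$$
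On the event $\{X_T\in W_i,\ t_i\le T<t_{i+1}/2\}$, consider the last jump made by time $T$. There are three possibilities.

- *It is the first jump of the walk.* This has probability at most $q_i+2^{-t_i}/r=(1+o(1))q_i$.
- *It starts from $o$ after a return to $o$.* This has probability at most $t_{r+1}/d_r=o(q_i)$.
- *It starts from $W_0$ at some time $t$.* Such a jump has probability at most $P(T>t)\,d_i/(2n-2)\le q_iP(T>t)$. If $t<t_i/2$, the walk must then stay put until $t_i$, which gives a further factor $2^{t+1-t_i}$. The total is at most $q_i\Sigma_i+o(q_i)$.

Adding these bounds,
$$(\tfrac32+o(1))q_i=m(W_i)\le(1+o(1))q_i+2q_i\Sigma_i .$$
So $\Sigma_i\ge\frac15$ for all $i$ when $r$ is large, and $E(T)\ge r/5$. Finally, $1/m_*\le2n^2$ gives $\log^*(1/m_*)\le Cr$. ∎

PROOF OF (ii). Put $n=4^r$, $\delta=10^{-3n}$, $\delta_i=10^{-i}\delta$, and
$$w_0=1,\qquad w_t=2^{-t}+2\delta\quad(1\le t\le r),\qquad w_t=\delta_t/10\quad(r<t\le n).$$
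The states are $b$, the points $z_0,\dots,z_n$, and the points $x_i$ for $r<i\le n$. The matrix is the sum of three kinds of transitions.

- From every state, go to each $z_t$ with probability $\delta^3$ and to each $x_i$ with probability $\delta_i$.
- From $z_t$ with $t<n$, go to $z_{t+1}$ with probability $w_{t+1}/w_t$, and to each $x_i$ with $i>t+1$ with probability $2\delta_i/w_t$.
- With the remaining probability, which is at least $\frac13$ for large $r$, go to $b$.

The balance equations give $\delta^3\le m(z_t)\le4\delta^3$, $\delta_i\le m(x_i)\le(1+\delta)\delta_i$, and $m(b)\ge1-\delta$. So $P(x,y)\ge m(y)/4$, whence $t_{\rm sep}\le3$. Also $\log\log(8/m_*)\le Cr$.

Start at $z_0$, and let $T=\inf\{t;\ X_t\in A_t\}$ give the law $m$. The path $z_0,\dots,z_t$ made of transitions of the second kind has probability $w_t>m(z_t)$, so it is never stopped. All other ways of being in $\{z_0,\dots,z_n\}$ at a given time $t\le n$ have total probability at most $n(n+1)\delta^3\le\delta\delta_n$. Put $\mu_t(y)=P(X_t=y,\ T\ge t)$. For $1\le t\le n$ we get
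$$0\le\mu_t(x_i)-\delta_iP(T\ge t)-2\delta_i\mathbf 1_{\{t<i\}}\le\delta\delta_i .\tag{6.1}$$
In particular $x_i\notin A_t$ for $1\le t<i$.

If $b\notin A_t$ for all $1\le t\le r$, then $P(T>r)\ge1-\delta$ and $E(T)\ge r/2$.

Otherwise let $a$ be the last time in $[1,r]$ with $b\in A_a$. Then $w_a\le P(T>a)\le w_a+\delta$. Let $t>r$ be the next time with $b\in A_t$, and suppose that $t\le n$. At most $\delta$ is ever stopped outside $b$, so $|P(T\ge j)-w_a|\le\delta$ for $a<j\le t$. By (6.1),
$$(2^{-a}+\delta)\delta_i\le\mu_j(x_i)\le(2^{-a}+4\delta)\delta_i\qquad(i\le j\le t).$$
Since $2^a$ such terms exceed $m(x_i)$, the point $x_i$ is accepted at most $2^a-1$ times during $[1,t)$.

Let $F(y)=P(T<t,\ X_T=y)+\mu_t(y)$, a probability distribution. We have just shown that $F(x_i)\le(1+2^{r+2}\delta)\delta_i$ for $i<t$. Moreover,
$$F(x_t)\le(\tfrac12+4\delta)\delta_t,\qquad F(x_i)\le3\delta_i\quad(i>t),\qquad\sum_jF(z_j)\le(\tfrac1{10}+o(1))\delta_t .$$
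As $2^r\delta^2=o(\delta_n)$, these bounds give
$$\sum_{y\ne b}F(y)-\sum_i\delta_i\le\big(-\tfrac12+\tfrac29+\tfrac1{10}+o(1)\big)\delta_t<0 .$$
Hence $F(b)>m(b)$, which is impossible when $b\in A_t$.

So $b$ is not accepted during $(a,n]$. It follows that $P(T>n)\ge2^{-r}$ and $E(T)\ge2^r$. In both cases $E(T)\ge r/2$. ∎

REMARK 6.1. Part (ii) shows that the hypothesis on $m^*$ cannot be removed from Theorem 4. Its chains are neither lazy nor reversible. We do not know whether laziness alone implies the conclusion of Theorem 4.

REMARK 6.2. The constants of Theorem 4 come from a compactness argument and are not explicit. All the others can be read from the proofs.
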